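\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}

\title{Training Bounded-Treewidth Conditional Random Fields\\on Tall Dense Data in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\norm#1{\|#1\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\cK}{\mathcal{K}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\maketitle

\begin{abstract}
We study how much work is needed to train a conditional random field (CRF) to high accuracy. Suppose the training examples come with junction trees that have $N$ cliques in total, the clique size and number of states are bounded, and there are $d\le N$ features. We give a randomized method that minimizes the regularized negative log-likelihood with $\Ot(Nd+\sqrt{N}d^2)$ exact arithmetic operations. When the features are dense and $N\ge d^2$, this is the cost of polylogarithmically many gradient evaluations. The length of the examples, the regularization strength, the size of the features and clique scores, and the accuracy affect this count only through logarithms. The method is an interior-point algorithm that keeps stale information about each clique and refreshes it by non-uniform sampling. The same bound holds for $\ell_1$-regularized CRFs and for max-margin Markov networks.
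\end{abstract}

\section{Introduction}

Conditional random fields (CRFs)~\citep{lafferty} are a standard model for predicting many dependent labels at once, such as the tags of a sentence or the letters of a handwritten word. Fitting a CRF is a convex problem. It is also an expensive one, since each gradient evaluation runs inference on every training example. The usual unit of cost is the \emph{effective pass}, the work of one such evaluation.

\citet{schmidt} showed that the stochastic average gradient (SAG) method with non-uniform sampling (NUS) trains CRFs in few passes in practice. However, the guarantees for SAG and its successors are polynomial in $L/\lambda$, where $L$ is the Lipschitz constant of an example's gradient and $\lambda$ is the regularization strength. This ratio is a particular problem for CRFs. The Hessian of an example is the covariance of a sum of clique features, so with $V$ strongly coupled cliques and unit-norm features, $L$ can be of order $V^2$. With $n$ examples and the common choice $\lambda=1/n$, the bounds are then of order $V^2$ passes for SAG and $V$ passes for accelerated methods. They grow further as $\lambda$ decreases.

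Interior-point methods replace these quantities by their logarithms, but they work with $d\times d$ matrices, where $d$ is the number of features. The implementations known to apply to CRFs cost a power of $d$ in effective passes, however large the training set is. This leaves a basic question: \emph{can training a CRF cost about as much as running inference on the training set once?}

We show that it can, up to logarithmic factors, when the data are tall and dense. For CRFs with bounded cliques and a bounded number of states, with $N\ge d$ cliques in total, our method uses $\Ot(Nd+\sqrt{N}d^2)$ arithmetic operations. With dense features this is
\[
\Ot\left(1+\frac{d}{\sqrt{N}}\right)\text{ effective passes,}
\]
which is polylogarithmic once $N\ge d^2$. We assume nothing about conditioning, decay of correlations, or how the data were generated, and the training set may be a single long sequence. The result is theoretical. It counts exact operations on real numbers, its logarithmic factors are large, and it does not benefit from sparse features.

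\section{Conditional Random Fields}

A CRF assigns to a labeling $y$ of an input $x$ the probability
\[
p(y|x,w)=\frac{\exp(w^TF(x,y))}{\sum_{y'}\exp(w^TF(x,y'))},\qquad w\in\mathbb{R}^d.
\]
Given examples $(x_j,y_j)$ for $j=1,\dots,n$ and constants $\lambda,\lambda'\ge0$, we want to minimize
\begin{equation}
\label{eq:crf}
f(w)=\frac1n\sum_{j=1}^n-\log p(y_j|x_j,w)+\frac\lambda2\norm{w}^2+\lambda'\norm{w}_1 .
\end{equation}
Each example comes with a junction tree, and its feature vector is a sum of vectors $F_i(y)$ that depend only on the labels in clique $i$. We write $N$ for the number of cliques in the whole training set, $C$ for the largest number of labels in a clique, and $K\ge2$ for the number of states of a label. For chains, $C=2$ and $N$ is at most the number of tokens. All entries of the $F_i(y)$ are at most $R\ge1$ in absolute value. For fixed $K$ and $C$ and dense features, both the input size and the cost of a pass are $\Theta(Nd)$.

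A max-margin Markov network~\citep{taskar} replaces $-\log p(y_j|x_j,w)$ by
\[
\max_y\left\{\Delta(y)+w^T(F(x_j,y)-F(x_j,y_j))\right\},
\]
where $\Delta$ is a sum of clique losses $\Delta_i(y)\in[0,R]$.

We charge one operation for arithmetic on real numbers, comparisons, square roots, $\exp$, $\log$, and drawing a uniform random number.

\section{Related Work}

Most methods for~\eqref{eq:crf} process whole examples. They include online exponentiated gradient~\citep{collins}, SAG~\citep{leroux,schmidt}, and stochastic dual coordinate ascent (SDCA)~\citep{lepriol}. Acceleration takes a square root of the condition number~\citep{katyusha}, and NUS replaces the largest Lipschitz constant by an average~\citep{jin}, but the dependence stays polynomial. For long hidden Markov models, \citet{foti} and \citet{ma} sample subsequences and control the error through the mixing of the chain, while \citet{sidrow} use variance reduction inside expectation maximization.

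The closest work is on interior-point methods, where there are two relevant lines. The first handles tall dense problems whose terms are coupled only through $w$. Linear programs with $N$ constraints and $d$ variables can be solved in $\Ot(Nd+d^{2.5})$ time~\citep{tall,mdp}. For general convex terms of constant dimension, which include logistic regression, the best bound of this type that we know is $\Ot(Nd+\sqrt Nd^6)$~\citep{liu}. These results do not cover the messages of a CRF, which add $\Theta(N)$ coupled variables.

The second line handles programs of small treewidth. Since the weights touch every clique, the program for a CRF has treewidth of order $d$. The bound of \citet{dly} is then $\Ot(Nd^2)$, and \citet{gu} improve it to $\Ot(Nd^{1.69})$ for linear programs. General methods that run in matrix-multiplication time~\citep{cls,lsz} are preferable to ours when $d$ is close to $N$.

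We borrow from both lines. The hyperbolic-cosine potential with stale Hessians follows \citet{cls} and \citet{lsz}. Sampling the dual step and later correcting the resulting infeasibility follows \citet{matching}. \citet{dly} represent iterates implicitly along an elimination tree, and \citet{nested} sample through a tree of sketches. The main new step here is to sample in an orthonormal basis adapted to the tree. This keeps all the equations for the messages exact without ever forming the exact $d\times d$ Newton matrix.

The table compares the number of effective passes for dense features, fixed $K$ and $C$, $\lambda'=0$ and $d\le N$. Logarithmic factors are omitted.
\begin{center}
\begin{tabular}{ll}
Accelerated gradient & $\sqrt{L/\lambda}$\\
SAG, SDCA & $1+L/(n\lambda)$\\
Accelerated finite-sum methods & $1+\sqrt{L/(n\lambda)}$\\
Small-treewidth interior-point methods & $d$ \quad ($d^{0.69}$ for linear programs)\\
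This work & $1+d/\sqrt N$
\end{tabular}
\end{center}

\section{An Incremental Interior-Point Method}
\label{sec:ipm}

We solve a more general problem, with global variables $w\in\mathbb{R}^d$, local variables $z$, and $N$ \emph{blocks}:
\begin{equation}
\label{eq:prog}
\min_{w,z}\ \sum_{i=1}^Nc_i^Ts_i\qquad\text{subject to}\qquad s_i=A_iw+B_iz\in\cK_i\quad\text{for all } i.
\end{equation}
Dropping the index stacks the blocks, so $s=Aw+Bz$. The matrix $A$ may be dense. We make three assumptions, with parameters $k,D,U\ge1$.
\begin{itemize}
\item[(A1)] Each $\cK_i$ is a compact convex set of dimension at most $k$ and diameter at most $U$. It has a $k$-self-concordant barrier $\phi_i$ whose gradient and Hessian cost $\mathrm{poly}(k)$ operations. Also $\norm{c_i}\le U$.
\item[(A2)] The matrix $[A\ B]$ has full column rank, so $d\le kN$. We are given a strictly feasible point with $\norm{\nabla\phi_i(s_i)}\le U$ for all $i$.
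\item[(A3)] We are given a full binary tree whose leaves are the blocks, with at most $D$ nodes on each root-to-leaf path, in which every node $v$ has $|E_v|+|\partial v|\le k$. Here $\partial v$ is the set of local variables used both by a block below $v$ and by a block not below $v$. The set $E_v$ contains the local variables for which $v$ is the lowest node above all blocks that use them. A leaf counts as below itself.
\end{itemize}

The method keeps a dual vector $\mu$ with $B^T\mu=0$ and $A^T\mu\approx0$, and it keeps the errors
\[
e_i=\nabla\phi_i(s_i)+\eta(\tilde c_i-\mu_i)
\]
small while the scalar $\eta$ and the working cost $\tilde c$ follow a fixed \emph{schedule}. We start with $\mu=0$, $\eta=1$ and $\tilde c_i=-\nabla\phi_i(s_i)$, so that $e=0$. For a small $\kappa$ and a target accuracy $\epsilon$, the schedule has three stages:
\begin{enumerate}
\item Multiply $\eta$ by $\exp(-\kappa/(4\sqrt k))$ on each iteration until $\eta\le\kappa/(2U^2)$.
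\item Spend one iteration replacing $\tilde c$ by $c$.
\item Multiply $\eta$ by $\exp(\kappa/(4\sqrt k))$ on each iteration until $\eta\ge4kN/\epsilon$.
\end{enumerate}
We write $T$ for the total number of iterations.

As in SAG, steps are computed from stored information that is usually out of date. To \emph{refresh} block $i$ is to set
\[
\bar s_i\leftarrow s_i,\qquad \bar e_i\leftarrow e_i,\qquad S_i^TS_i\leftarrow\nabla^2\phi_i(\bar s_i),\qquad g_i\leftarrow\nabla\psi(S_i^{-T}\bar e_i).
\]
Here $S_i$ is a Cholesky factor and $\psi(u)=\cosh(\theta\norm{u})$ for a parameter $\theta$. We write $S$ for the block-diagonal matrix of the $S_i$.

\subsection{Implementation for CRFs}
\label{sec:crf}

We link the junction trees into one rooted tree using empty separators. We then replace each clique of high degree by a path of copies, with the extra copies having zero features and loss, so that all degrees are at most three. This changes $N$ by a constant factor.

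Clique $i$ gets a table of local variables $m_i$, indexed by the labelings of the separator it shares with its parent. For the root this table is a single number. For each labeling $y$ of the clique, define
\[
a_i(y)=w^T\big(F_i(y)-F_i(y^{\rm obs})\big)+\sum_{i'\text{ child of }i}m_{i'}(y)-m_i(y),
\]
where $y^{\rm obs}$ is the observed labeling. With a second table of local variables $\pi_i$, we impose
\begin{equation}
\label{eq:block}
\exp(a_i(y))\le\pi_i(y),\qquad \sum_{y\text{ extending }y'}\pi_i(y)\le1\quad\text{for each labeling $y'$ of the separator.}
\end{equation}
These constraints force each $m_i$ to be at least the logarithm of the sum-product message. The smallest feasible $m_{\rm root}$ is therefore the negative log-likelihood of the training set. Appendix C adds bounds and the regularizer, and checks (A1)--(A3) with $k=O(K^C\log N)$ and $D=O(\log N)$.

\subsection{Reducing the Iteration Cost}
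\label{sec:qr}

Eliminating $z$ from a Newton system leaves the $d\times d$ matrix $\bar H$ defined by
\[
w^T\bar Hw=\min_z\norm{S(Aw+Bz)}^2.
\]
The method makes $\Ot(N)$ refreshes, so it cannot spend $d^2$ operations updating $\bar H$ after each one. We instead keep $\bar H$ in factored form, using a QR factorization that merges rows along the tree~\citep{rowmerge}.

The \emph{front} of leaf $i$ is the matrix $[S_iB_i\ \ S_iA_i\ \ g_i]$. The front of an internal node stacks the rows passed up by its children. In both cases the only non-zero local columns are those of $E_v\cup\partial v$. We order the columns as $E_v$, then $\partial v$, then the last $d+1$, and choose an orthogonal $O_v$ with
\begin{equation}
\label{eq:front}
O_v^T\cdot\text{front}=\begin{pmatrix}R_v&R_v'&R_v''\\0&*&*\\0&0&[G_v\ \ b_v]\end{pmatrix}.
\end{equation}
The first group of rows are the \emph{pivot rows}. The matrix $R_v$ is square, and it is invertible because $B$ has full column rank. The second group has at most $|\partial v|$ rows and is passed to the parent. The third group has at most $2k$ rows, and $b_v$ is its last column.

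Together the $O_v$ form one orthogonal transformation. Let $Q_v$ be its columns that correspond to the third group at $v$. These columns are supported on the blocks below $v$. Over all $v$, they form an orthonormal basis of the null space of $(SB)^T$. Consequently,
\begin{equation}
\label{eq:factored}
G_v=Q_v^TSA,\qquad b_v=Q_v^Tg,\qquad \bar H=\sum_vG_v^TG_v .
\end{equation}
A refresh changes only the fronts on one path, so it costs $O(Dk^2(d+k))$ operations.

\section{Non-Uniform Sampling}

We would like each step to change the scaled error $S^{-T}e$ by $-\tau g$, where $\tau=\alpha/\norm{g}$ for a step length $\alpha$. We take $\tau=0$ if $g=0$. Given $\Delta w$, let $\Delta z$ minimize $\norm{S(A\Delta w+B\Delta z)+\tau g}$, and put $\Delta s=A\Delta w+B\Delta z$. By~\eqref{eq:factored},
\begin{equation}
\label{eq:xi}
S\Delta s+\tau g=\sum_vQ_v\xi_v,\qquad\text{where}\qquad\xi_v=G_v\Delta w+\tau b_v .
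\end{equation}
The matching dual step is $\eta^{-1}S^T\sum_vQ_v\xi_v$. Computing its effect on $A^T\mu$ would take a full pass, and sampling its blocks would violate the equations $B^T\mu=0$. We therefore sample its \emph{coefficients}, which preserves those equations. Each node is kept independently with probability
\begin{equation}
\label{eq:pv}
p_v=\min\left\{1,\ \beta\left(\frac{\norm{\xi_v}^2}{\alpha^2}+\frac1N\right)\right\}.
\end{equation}
We set $\hat\xi_v=\xi_v/p_v$ if $v$ is kept and $\hat\xi_v=0$ otherwise.

To choose the blocks to refresh, we use the even mixture of uniform and weighted sampling that \citet{schmidt} adopted from \citet{needell}. Let $N_v$ be the number of blocks below $v$, and let $y$ be a vector supported on them. The routine $\textsc{Draw}(v,y,\rho)$ makes a Poisson number of independent draws, with mean $\Lambda\rho\sqrt{N_v}$. With probability $1/2$ a draw is uniform over the blocks below $v$. Otherwise it is block $i$ with probability $\norm{y_i}^2/\norm{y}^2$, or again uniform if $y=0$. The number of times that a block $i$ below $v$ is drawn is then Poisson, with mean
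\begin{equation}
\label{eq:amgm}
\frac{\Lambda\rho\sqrt{N_v}}2\left(\frac1{N_v}+\frac{\norm{y_i}^2}{\norm{y}^2}\right)\ge\Lambda\rho\,\frac{\norm{y_i}}{\norm{y}} .
\end{equation}
The mixture thus refreshes a block at a rate at least proportional to the distance it moves. Algorithm~\ref{alg:main} gives the full method.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\STATE Initialize $\mu,\eta,\tilde c$, refresh all blocks, and compute $Z$ with $ZZ^T$ close to $\bar H^{-1}$ (Appendix A)
\FOR{$t=1,\dots,T$}
\STATE Advance the schedule by one step
\STATE $\Delta w\leftarrow-ZZ^T\big(\eta A^T\mu+\tau\sum_vG_v^Tb_v\big)$
\STATE $(w,z)\leftarrow(w+\Delta w,\,z+\Delta z)$
\STATE Sample the $\hat\xi_v$ using~\eqref{eq:pv}, and set $\mu\leftarrow\mu+\eta^{-1}S^T\sum_vQ_v\hat\xi_v$
\STATE Call $\textsc{Draw}(\text{root},g,\alpha)$, and call $\textsc{Draw}(v,Q_v\hat\xi_v,\norm{\hat\xi_v})$ for each kept $v$
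\STATE Refresh every block that was drawn
\STATE Update $Z$ with Algorithm~\ref{alg:pre}
\ENDFOR
\end{algorithmic}
\caption{Incremental interior-point method with NUS}
\label{alg:main}
\end{algorithm}

For $\epsilon,\delta\in(0,1/2]$ we use the parameters
\begin{equation}
\label{eq:params}
\theta=\frac\ell\gamma,\quad\sigma=\frac{\gamma^2}{\ell^2},\quad\Lambda=\frac{\ell}{\gamma\sigma},\quad\alpha=\frac{\gamma}{kD\Lambda},\quad\kappa=\frac{\gamma\alpha}{\sqrt N},\quad\beta=\frac{\ell(\sqrt N+d)}{\gamma}.
\end{equation}
Here $\gamma$ is a sufficiently small absolute constant. The number $\ell$ is a sufficiently large constant multiple of $\log(kNU/(\epsilon\delta))$, which ensures that $kNT\le\delta e^{\ell/2}$.

\subsection{Maintaining the Preconditioner}

Algorithm~\ref{alg:pre} estimates $\bar H$ by leverage-score sampling~\citep{ss}, with the scores computed from the previous $Z$. It then corrects $Z$ on a subspace, and corrections of larger rank are made less often. \citet{ls} obtain a similar amortized cost when the rows are fixed and only their weights change. Here the rows $G_v$ themselves change, so we find the subspace by power iteration.

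\begin{algorithm}[h]
\begin{algorithmic}[1]
\STATE Draw a standard Gaussian $d\times\lceil\ell/\gamma\rceil$ matrix $\Omega$
\STATE Keep each node independently with probability $p_v'=\min\{1,\sigma^{-2}\norm{G_vZ\Omega}_F^2\}$
\STATE Define, without forming them, $\tilde H=\sum_{v\text{ kept}}G_v^TG_v/p_v'$ and $X=Z^T\tilde HZ$
\STATE $r\leftarrow3\cdot5^j$, where $2^j$ is the largest power of two dividing $t$
\STATE If $r\ge d$, set $\Pi=I$. Otherwise let $\Pi$ be the orthogonal projector onto the range of $(X-I)^m\Omega'$, where $\Omega'$ is a standard Gaussian $d\times r$ matrix and $m$ is the least odd integer above $\Lambda$
\STATE Define $Y=X-(I-\Pi)(X-I)(I-\Pi)$, so that $Y-I$ has rank at most $2r$
\STATE Replace $Z$ by a matrix $Z_+$ with $Z_+Z_+^T=ZY^{-1}Z^T$
\end{algorithmic}
\caption{Preconditioner update on iteration $t$}
\label{alg:pre}
\end{algorithm}

\subsection{Convergence Analysis under NUS}

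In the next statement, $\Ot$ hides a polynomial in $k$, $D$ and $\log(NU/(\epsilon\delta))$.

\begin{proposition}
\label{prop:main}
Suppose that~\eqref{eq:prog} satisfies (A1)--(A3).

(a) With probability at least $1-\delta/2$, Algorithm~\ref{alg:main} ends after $T=\Ot(\sqrt N)$ iterations at a feasible point whose objective is within $\epsilon$ of the optimum.

(b) The algorithm has an implementation that, with probability at least $1-\delta$, returns such a point using $\Ot(Nd+\sqrt Nd^2)$ operations.
\end{proposition}

We prove the two parts in Appendix A and B. Applying them to Section~\ref{sec:crf} gives our main result, which is proved in Appendix C.

\begin{proposition}
\label{prop:crf}
Consider~\eqref{eq:crf} or its max-margin version, with given junction trees and $d\le N$. For any $W\ge1$, there is an algorithm that with probability at least $1-\delta$ returns a $w$ with
\[
f(w)\le\min_{\norm{w'}_\infty\le W}f(w')+\epsilon .
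\]
Its number of operations is
\[
\big(Nd+\sqrt Nd^2\big)\cdot\mathrm{poly}\left(K^C,\ \log\frac{NRW(1+\lambda+\lambda')}{\epsilon\delta}\right).
\]
The minimum above equals the unconstrained minimum if $\lambda>0$ and $W\ge\sqrt{2f(0)/\lambda}$, or if $\lambda'>0$ and $W\ge f(0)/\lambda'$. Here $f(0)\le N(R+C\log K)$.
\end{proposition}

The term $\sqrt Nd^2$ uses fast matrix multiplication. With ordinary multiplication it becomes $\sqrt Nd^{2.57}$.

\section{Discussion}

For a fixed clique size and number of states, Proposition~\ref{prop:crf} puts the cost of training within logarithmic factors of the input size whenever the features are dense and $N\ge d^2$. In this regime, long sequences, strong dependencies and weak regularization do not make learning substantially harder than inference. For every $d\le N$, the bound is at most $\Ot(\sqrt d)$ passes.

The main limitation is sparsity. The language benchmarks of \citet{schmidt} have sparse features and $d>N$, and our result gives no improvement for them. Even with sparse features, the rows $G_v$ near the root are dense, and we do not know whether $Nd$ can be replaced by the number of non-zero entries. The method also stores $\Ot(Nd)$ numbers, where SAG can store only marginals. Finally, we have not optimized the dependence on $K^C$, analyzed rounding errors, or run experiments.

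\appendix

\section*{Appendix A: Proof of Part (a) of Proposition 1}

In this section the constants in $O(\cdot)$ are absolute and do not depend on $\gamma$. We write $\norm{y}_X^2=y^TXy$, and $X\approx_aY$ means $e^{-a}Y\preceq X\preceq e^aY$. The norms $\norm{\cdot}_{s}$ and $\norm{\cdot}_s^*$ are those given by $\nabla^2\phi(s)$ and its inverse.

We use the following facts about a $k$-self-concordant barrier $\phi$ for $\cK$ and an interior point $s$~\citep[Sections 4.1--4.2]{nesterov}. Let $r=\norm{s'-s}_s$.
\begin{itemize}
\item[(F1)] If $r<1$, then $s'$ is interior and $(1-r)^2\nabla^2\phi(s)\preceq\nabla^2\phi(s')\preceq(1-r)^{-2}\nabla^2\phi(s)$.
\item[(F2)] $\norm{\nabla\phi(s)}_s^*\le\sqrt k$, and $\nabla\phi(s)^T(s'-s)\le k$ for all $s'\in\cK$.
\item[(F3)] If $s'$ is interior, then $(\nabla\phi(s')-\nabla\phi(s))^T(s'-s)\ge r^2/(1+r)\ge r-1$.
\end{itemize}
We also use the matrix Bernstein inequality~\citep[Theorem 1.6]{tropp12}. If the $X_v$ are independent mean-zero $d_1\times d_2$ matrices with $\norm{X_v}\le M$, and both $\sum\E X_vX_v^T$ and $\sum\E X_v^TX_v$ have norm at most $V$, then
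\[
\Pr\Big(\Big\|\sum_vX_v\Big\|\ge x\Big)\le(d_1+d_2)\exp\left(-\frac{x^2}{2V+2Mx/3}\right).
\]

For $\Sigma\succ0$, define $H(\Sigma)$ by $w^TH(\Sigma)w=\min_z\norm{Aw+Bz}_\Sigma^2$. Then $\Sigma\approx_a\Sigma'$ implies $H(\Sigma)\approx_aH(\Sigma')$. Also, $H(\Sigma)^{-1}$ is the leading $d\times d$ block of $([A\ B]^T\Sigma[A\ B])^{-1}$. Hence a rank-$r$ change in $\Sigma$ changes $H(\Sigma)$ by rank at most $r$.

Let $H_t$ be $H(\Sigma)$ for the exact Hessians $\nabla^2\phi_i(s_i)$ after $t$ iterations, and let $P_t=ZZ^T$ at that time. Put $\sigma_t=12\sigma(1+|t|)$, where $|t|$ is the number of ones in the binary expansion of $t$. Since $T\le e^{\ell}$, we have $\sigma_t=O(\ell\sigma)$. We call the state after $t$ iterations \emph{good} if it is strictly feasible and satisfies:
\begin{itemize}
\item[(I1)] $\norm{e_i}_{s_i}^*\le\gamma$ for all $i$.
\item[(I2)] $\norm{S_i(s_i-\bar s_i)}\le\sigma$ and $\norm{S_i^{-T}(e_i-\bar e_i)}\le\sigma$ for all $i$.
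\item[(I3)] $\norm{\eta A^T\mu}_{H_t^{-1}}\le\alpha/2$.
\item[(I4)] $P_t^{-1}\approx_{\sigma_t}H_t$.
\end{itemize}
By (F1), condition (I2) implies $\bar H\approx_{3\sigma}H_t$. The equation $B^T\mu=0$ always holds, because $(SB)^TQ_v=0$. In the analysis, we stop the algorithm at the first state that is not good.

The initial state satisfies (I1)--(I3). To obtain (I4) we use a subsampled randomized Hadamard transform~\citep{tropp11}. Stack the $G_v$ into a matrix $G$, padded so that its number of rows $N'=O(kN)$ is a power of two. Multiply by random signs and an orthogonal Hadamard matrix. By Hoeffding's inequality, all entries of the transformed $G\bar H^{-1/2}$ are $O(\sqrt{\ell/N'})$ except with probability $e^{-\ell}$. By Bernstein's inequality, a rescaled uniform sample of $\Ot(d)$ transformed rows then has Gram matrix $\approx_\sigma\bar H$, again except with probability $e^{-\ell}$. We factor the inverse of this Gram matrix to get $Z$.

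A superscript $+$ denotes a value at the end of an iteration, while $S$, $g$, $Q_v$ and $\bar H$ refer to the memory at its start. We write
\[
h=-\tau g,\qquad q=S\Delta s,\qquad\chi=\sum_vQ_v(\xi_v-\hat\xi_v).
\]
We first bound the size of a step and the variance of the sampling.

\begin{lemma}
\label{lem:step}
In an iteration that starts from a good state, $\norm{\xi}\le4\alpha$ and $\norm{q}\le5\alpha$. The new point is strictly feasible, and
\begin{gather}
\label{eq:noise}
\norm{\hat\xi_v-\xi_v}\le\gamma\alpha/\ell,\qquad\E\norm{\hat\xi_v-\xi_v}^2\le\alpha^2/\beta,\\
\label{eq:de}
S_i^{-T}(e_i^+-e_i)=h_i+\chi_i+O(\sigma\norm{q_i}+\kappa).
\end{gather}
The last term does not depend on the sampling in this iteration. The new state satisfies (I3) except with probability $(d+1)e^{-\ell}$.
\end{lemma}

\begin{proof}
Let $y=\eta^+A^T\mu+\tau\sum_vG_v^Tb_v$, so that $\Delta w=-Py$ with $P=ZZ^T$. In the $\bar H^{-1}$ norm, the first term of $y$ is at most $\alpha$ by (I3). The second is at most $\tau\norm{b}\le\alpha$, because $G\bar H^{-1}G^T$ is a projector.

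By (I2) and (I4), $\norm{I-\bar H^{1/2}P\bar H^{1/2}}\le1/20$. Hence $\norm{G\Delta w}\le2.1\alpha$, and~\eqref{eq:xi} gives the bounds on $\xi$ and $q$. The segment from $s_i$ to $s_i^+$ stays within distance $\sigma+5\alpha\le2\sigma$ of $\bar s_i$ in the norm at $\bar s_i$. By (F1) it is interior, and
\[
S_i^{-T}\big(\nabla\phi_i(s_i^+)-\nabla\phi_i(s_i)\big)=q_i+O(\sigma\norm{q_i}).
\]

Next consider the schedule. Rescaling $\eta$ adds $(\eta^+/\eta-1)(e_i-\nabla\phi_i(s_i))$ to $e_i$. By (I1) and (F2), this has dual norm at most $\kappa$. Switching the cost adds $\eta(c_i-\tilde c_i)$. The unit ball of $\norm{\cdot}_{s_i}$ around $s_i$ lies in $\cK_i$, so this vector has dual norm at most $2\eta U^2\le\kappa$. The dual step adds $-S^T\sum_vQ_v\hat\xi_v$ to $e$. Summing these contributions and using~\eqref{eq:xi} proves~\eqref{eq:de}.

If $p_v=1$, then $\hat\xi_v=\xi_v$. Otherwise $p_v\ge\beta\norm{\xi_v}^2/\alpha^2$, and $p_v\ge2\beta\norm{\xi_v}/(\alpha\sqrt N)$ by the arithmetic-geometric mean inequality. Since $\norm{\hat\xi_v-\xi_v}\le\norm{\xi_v}/p_v$ and the variance is at most $\norm{\xi_v}^2/p_v$, we get~\eqref{eq:noise}.

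Finally,
\[
\eta^+A^T\mu^+=(I-\bar HP)y+\sum_vG_v^T(\hat\xi_v-\xi_v).
\]
The first term has $\bar H^{-1}$ norm at most $\alpha/10$. For the second, note that $\norm{G_v\bar H^{-1/2}}\le1$ and $\sum_v\norm{G_v\bar H^{-1/2}}_F^2=d$. Bernstein's inequality therefore applies with $M=\gamma\alpha/\ell$ and $V=d\alpha^2/\beta\le\gamma\alpha^2/\ell$. It bounds the $\bar H^{-1}$ norm of the sum by $\alpha/10$, except with probability $(d+1)e^{-\ell}$. The new exact matrix is $\approx_{O(\sigma)}\bar H$, so (I3) follows.
\end{proof}

Our Lyapunov function is $\Phi=\sum_i\cosh(\theta\norm{e_i}_{s_i}^*)$.

\begin{lemma}
\label{lem:pot}
In an iteration that starts from a good state, $\E[\Phi^+]\le\Phi+N$.
\end{lemma}

\begin{proof}
Let $X_i=S_i^{-T}\nabla^2\phi_i(s_i)S_i^{-1}$ and $u_i=X_i^{-1/2}S_i^{-T}e_i$. Define $X_i^+$ and $u_i^+$ in the same way from $s_i^+$ and $e_i^+$, with the same $S_i$. Then $\Phi=\sum_i\psi(u_i)$ and $\Phi^+=\sum_i\psi(u_i^+)$.

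By (F1), both $X_i$ and $X_i^+$ are $I+O(\sigma)$, and they differ by $O(\norm{q_i})$. The map $X\mapsto X^{-1/2}$ is Lipschitz near $I$, by its power series. So~\eqref{eq:de} and (I1) give
\[
u_i^+=u_i+h_i+\zeta_i+(X_i^+)^{-1/2}\chi_i,\qquad\norm{\zeta_i}=O(\gamma\norm{q_i}+\sigma\norm{h_i}+\kappa).
\]
In particular $\norm{\zeta}=O(\gamma\alpha)$. The only random quantity here is $\chi_i$, which has mean zero. At most $D$ nodes contribute to it, so~\eqref{eq:noise} gives $\norm{\chi_i}\le D\alpha$ and $\E\norm{\chi_i}^2\le D\alpha^2/\beta$.

Let $\Psi=(\sum_i\psi(u_i)^2)^{1/2}$, and let $g^*$ have blocks $\nabla\psi(u_i)$. Since $\cosh-1\le\sinh\le\cosh$ on $[0,\infty)$,
\[
\theta(\Psi-\sqrt N)\le\norm{g^*}\le\theta\Psi .
\]
We also have $\norm{\nabla^2\psi(u+y)}\le\theta^2e^{\theta\norm{y}}\psi(u)$ for all $u$ and $y$. By (I1) and (I2), $\norm{u_i-S_i^{-T}\bar e_i}=O(\sigma)$. As $\sigma\theta\le\gamma$, it follows that $\norm{g^*-g}=O(\gamma)\theta\Psi$. Using $g^Th=-\alpha\norm{g}$ and $\norm{h}\le\alpha$,
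\begin{align*}
\langle g^*,h+\zeta\rangle&\le-\alpha\norm{g^*}+2\alpha\norm{g^*-g}+\norm{g^*}\norm{\zeta}\\
&\le\alpha\theta\big(\sqrt N-\Psi+O(\gamma)\Psi\big).
\end{align*}
Each $\norm{u_i^+-u_i}$ is $O(D\alpha)\le1/\theta$. So the expected second-order Taylor remainder is at most
\[
O(\theta^2)\sum_i\psi(u_i)\left(\norm{h_i+\zeta_i}^2+\frac{D\alpha^2}\beta\right)=O(\theta^2D\alpha^2)\Psi=O(\gamma)\alpha\theta\Psi .
\]
Here we used $\psi(u_i)\le\Psi$ and $\sum_i\psi(u_i)\le\sqrt N\Psi\le\beta\Psi$. For small $\gamma$ the total coefficient of $\Psi$ is negative, so $\E[\Phi^+]-\Phi\le\alpha\theta\sqrt N\le N$.
\end{proof}

We next show that the random refreshes keep the memory accurate.

\begin{lemma}
\label{lem:fresh}
The probability that the algorithm is stopped at a state violating (I2) is at most $NTe^{-\ell}$.
\end{lemma}

\begin{proof}
Fix a block $i$. For an iteration that starts from a good state, put
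\[
\nu=\sum_v\norm{(Q_v\xi_v)_i},\qquad\hat\nu=\sum_v\norm{(Q_v\hat\xi_v)_i},\qquad\nu_0=\max\{\norm{h_i},\kappa\}.
\]
By~\eqref{eq:xi} and~\eqref{eq:de}, both $\norm{q_i}$ and $\norm{S_i^{-T}(e_i^+-e_i)}$ are $O(\nu+\hat\nu+\nu_0)$.

Each $\hat\xi_v$ is a non-negative multiple of $\xi_v$ with mean $\xi_v$, so $\E\hat\nu=\nu$. Also $\Lambda\hat\nu\le5D\alpha\Lambda\le1$. Given the kept nodes, block $i$ is drawn a Poisson number of times with mean at least $\Lambda(\hat\nu+\nu_0)$. This follows from~\eqref{eq:amgm}, since the uniform half of the first call to \textsc{Draw} alone contributes $\Lambda\alpha/(2\sqrt N)\ge\Lambda\kappa$. Using $e^{-x}\le1-x/2$ on $[0,1]$,
\[
\E\left[\mathbf 1\{i\text{ not drawn}\}\,e^{\Lambda(\nu+\hat\nu+\nu_0)/4}\right]\le e^{\Lambda\nu/4}\,\E e^{-\Lambda\hat\nu/2}\le e^{\Lambda\nu/4}\left(1-\frac{\Lambda\nu}4\right)\le1 .
\]

From any fixed starting iteration, the running product of the bracketed variables is therefore a non-negative supermartingale. By the maximal inequality, the sum of $\nu+\hat\nu+\nu_0$ exceeds $4\ell/\Lambda=4\gamma\sigma$ without $i$ being drawn with probability at most $e^{-\ell}$.

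Take a union bound over blocks and starting iterations. Outside this event, the movement of each block since its last refresh is $O(\gamma\sigma)\le\sigma$ in both quantities of (I2), because $S_i$ is constant between refreshes.
\end{proof}

\begin{lemma}
\label{lem:pre}
Suppose that states $0,\dots,t-1$ are good and state $t$ satisfies (I2). Except with probability $O(kN)e^{-\ell}$, Algorithm~\ref{alg:pre} has $\sum_v\sigma^{-2}\norm{G_vZ\Omega}_F^2=\Ot(d)$ and state $t$ satisfies (I4).
\end{lemma}

\begin{proof}
In this proof, $G_v$ and $\bar H$ are taken after the refreshes of iteration $t$. By Lemma~\ref{lem:step}, on every iteration the vector $(\norm{\Delta s_i}_{s_i})_i$ has norm at most $6\alpha$. Hence $H_t\approx_\sigma H_{t-1}$, and so $P_{t-1}^{-1}\approx_{O(\ell\sigma)}\bar H$.

Apply the chi-squared tail bound to each row of each $G_vZ$. Except with probability $O(kN)e^{-\ell}$, every $\sigma^{-2}\norm{G_vZ\Omega}_F^2$ is within a factor of three of
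\[
\frac{\ell}{\gamma\sigma^2}\norm{G_v\bar H^{-1/2}}_F^2 .
\]
Summing over $v$ gives the first claim. Bernstein's inequality with $M=V=3\gamma\sigma^2/\ell$ then gives $\tilde H\approx_\sigma\bar H$, except with probability $2de^{-\ell}$. Thus $\tilde H\approx_{4\sigma}H_t$, and all eigenvalues of $X$ are $1+O(\ell\sigma)$.

We now show that most eigenvalues of $X$ are closer to one. Write $X_1\approx_{a,r}X_2$ if at most $r$ generalized eigenvalues of the pair lie outside $[e^{-a},e^a]$. Positive definite matrices that differ by rank $r$ satisfy $\approx_{0,r}$. Both parameters add along a chain of such relations, by the Courant--Fischer theorem applied separately to the large and the small eigenvalues.

Let $t'=t-2^j$, so that $|t'|=|t|-1$. Between times $t'$ and $t$, the vector of distances travelled by the blocks has norm at most $6\alpha2^j$. So at most $36\alpha^24^j/\sigma^2\le4^j/k$ blocks travel further than $\sigma$. By (F1), the Hessians of the other blocks change by a factor of at most $e^{3\sigma}$. Therefore $H_t\approx_{3\sigma,4^j}H_{t'}$.

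For each $i<j$, exactly $2^{j-1-i}$ iterations strictly between $t'$ and $t$ use $r=3\cdot5^i$. Each of them changes $P^{-1}$ by rank at most $6\cdot5^i$, for a total of at most $2\cdot5^j$. We obtain the chain
\[
\tilde H\ \approx_{4\sigma,\,0}\ H_t\ \approx_{3\sigma,\,4^j}\ H_{t'}\ \approx_{\sigma_{t'},\,0}\ P_{t'}^{-1}\ \approx_{0,\,2\cdot5^j}\ P_{t-1}^{-1}.
\]
With $r=3\cdot5^j<d$, the $(r+1)$-st singular value $\varsigma$ of $X-I$ is thus at most $e^{\sigma_{t'}+7\sigma}-1$.

By \citet[Theorems 9.1 and 9.2]{hmt},
\[
\norm{(I-\Pi)(X-I)}\le\varsigma\left(1+\norm{\Omega_2}^2\norm{\Omega_1^{-1}}^2\right)^{1/(2m)}.
\]
Here $\Omega_1$ and $\Omega_2$ are the first $r$ rows and the remaining rows of $\Omega'$ in the singular basis of $X-I$. Both are standard Gaussian matrices, so $\norm{\Omega_2}\norm{\Omega_1^{-1}}\le e^{O(\ell)}$ except with probability $O(e^{-\ell})$. Since $m\ge\ell/(\gamma\sigma)$, we get $\norm{X-Y}\le(1+\sigma)\varsigma$. If $r\ge d$, then $X=Y$.

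In both cases $Y\approx_aX$ with
\[
a=\sigma_{t'}+7\sigma+O(\ell^2\sigma^2)\le\sigma_{t'}+8\sigma,
\]
because $\ell^2\sigma=\gamma^2$. Hence $P_t^{-1}=Z^{-T}YZ^{-1}\approx_a\tilde H\approx_{4\sigma}H_t$, and $a+4\sigma\le\sigma_t$.
\end{proof}

We can now prove part (a).

\begin{proof}[Proof of Proposition~\ref{prop:main}(a)]
The schedule has $T=O(\sqrt k\,\kappa^{-1}\log(kNU/(\kappa\epsilon)))=\Ot(\sqrt N)$ steps. By Lemma~\ref{lem:pot}, the stopped process has $\E\Phi\le(T+1)N$. A violation of (I1) forces $\Phi\ge e^\ell/2$, so it has probability at most $2(T+1)Ne^{-\ell}$. Together with Lemmas~\ref{lem:step}, \ref{lem:fresh} and~\ref{lem:pre}, this shows that all states are good except with probability $O(kNT)e^{-\ell}\le\delta/2$.

Consider a good final state. Let $J=[A\ B]$, let $\Sigma$ contain the exact Hessians, and put
\[
\mu'=\Sigma J(J^T\Sigma J)^{-1}J^T\mu .
\]
Then $J^T(\mu-\mu')=0$. Since $B^T\mu=0$, we have $\norm{\eta\mu'}_{\Sigma^{-1}}=\norm{\eta A^T\mu}_{H_T^{-1}}\le\alpha$. So $e'=e+\eta\mu'$ satisfies $\norm{e_i'}_{s_i}^*\le1$ for all $i$.

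Let $s^*$ be optimal and $y=s^*-s$. This vector is in the range of $J$, so it is orthogonal to $\mu-\mu'$. Therefore
\[
\eta\,c^T(s-s^*)=\sum_i(\nabla\phi_i(s_i)-e_i')^Ty_i\le\sum_i\left(\nabla\phi_i(s_i)^Ty_i+\norm{y_i}_{s_i}\right).
\]
At the midpoint $s_i'=s_i+y_i/2$, facts (F2) and (F3) give
\[
\nabla\phi_i(s_i')^Ty_i\le2k,\qquad(\nabla\phi_i(s_i')-\nabla\phi_i(s_i))^Ty_i\ge\norm{y_i}_{s_i}-2 .
\]
Each term of the sum is thus at most $2k+2\le4k$. Since $\eta\ge4kN/\epsilon$, the objective is within $\epsilon$ of the optimum.
\end{proof}

\section*{Appendix B: Proof of Part (b) of Proposition 1}

An iteration changes all of $z$ and $\mu$, so we store these vectors implicitly.

\begin{lemma}
\label{lem:tree}
After $\Ot(Nd)$ operations of preprocessing, each of the following costs $\Ot(d)$ operations:
\begin{itemize}
\item updating $(w,z)$, given $\Delta w$ and $\tau$;
\item adding $\eta^{-1}S^TQ_v\hat\xi_v$ to $\mu$;
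\item making one draw in \textsc{Draw};
\item refreshing one block.
\end{itemize}
The quantities $G_v$, $b_v$, $\sum_vG_v^Tb_v$, $A^T\mu$ and $\norm{g}$ are available throughout.
\end{lemma}

\begin{proof}
We store the factorization~\eqref{eq:front} at every node. It depends only on the memory of the blocks below that node.

\emph{Primal variables.} We store $\tilde w=(w,\tau_0)$, where $\tau_0$ is an auxiliary scalar, and a vector $o_v$ at each node. They define $z$ through the triangular system
\[
R_vz_{E_v}+R_v'z_{\partial v}+R_v''\tilde w=o_v .
\]
Adding $(\Delta w,\tau)$ to $\tilde w$ changes $z$ by the vector that makes every pivot row vanish on $(\Delta z,\Delta w,\tau)$. The remaining rows do not involve $z$, so this is the required least-squares step. Any $s_i$ can be computed by solving the equations on the path from the root to $i$.

\emph{Dual variables.} For a vector $y$ indexed by the rows of~\eqref{eq:front}, define its \emph{expansion} $\mathcal E_v(y)$ recursively. At a leaf it is $O_vy$, placed in that block. At an internal node, split $O_vy$ between the two children. Place each piece on the passed rows of its child, with zeros on the other rows, and add the two expansions. The map $\mathcal E_v$ is an isometry, and $Q_v$ is its restriction to the third group of rows.

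We store $\mu=\mu^\circ+S^T\sum_v\mathcal E_v(y_v)$, with an explicit vector $\mu^\circ$ and a tag $y_v$ at each node. A dual update changes one tag and adds $\eta^{-1}G_v^T\hat\xi_v$ to the stored $A^T\mu$. One step of the recursion moves a tag to the children, or from a leaf into $\mu^\circ$, without changing $\mu$. After we clear the tags on the path from the root to $i$ in this way, we have $\mu_i=\mu_i^\circ$.

\emph{Draws.} To sample from the squared block norms of $Q_v\hat\xi_v$, follow the recursion for its expansion. At each node, choose a child with probability proportional to the squared norm of its piece. This is exact because expansions are isometries. To sample from $g$, we store the subtree sums of $\norm{g_i}^2$.

\emph{Refreshes.} To refresh $i$, compute the local variables on its path and clear the tags there. This gives $s_i$ and $e_i$. Then update the memory of $i$, recompute the fronts on the path, and reset the $o_v$ on the path so that $z$ is unchanged. The equations and expansions at other nodes do not involve the memory of $i$, so they remain valid. Only the terms on the path change in the stored sums.
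\end{proof}

It remains to sample nodes without examining all of them. Both sampling steps ask for independent choices with probabilities $\min\{1,\omega_v\}$, where
\[
\omega_v=\norm{[G_v\ b_v]\,\Xi}_F^2+\omega_0
\]
for a number $\omega_0\ge0$ and a matrix $\Xi$ with $O(\ell)$ columns. We call this a \emph{query}. Later queries depend on earlier answers, so we need answers whose distribution is essentially independent of the data structure's randomness.

\begin{lemma}
\label{lem:sampler}
There is a data structure that takes $\Ot(Nd)$ operations to build, $\Ot(d)$ to replace one $[G_v\ b_v]$, and $\Ot(d(1+\sum_v\omega_v))$ to answer a query. A run with $O(T)$ adaptive queries can be coupled to a run with exact sampling so that the two agree, and these costs hold, except with probability $O(NT)e^{-\ell}$.
\end{lemma}

\begin{proof}
Place the fewer than $2N$ nodes at the leaves of a second binary tree, of depth at most $2\ell$. Draw independent Gaussian matrices $J_v$ with $\Theta(\ell^3)$ rows, scaled so that $\E J_v^TJ_v=I$. For each vertex of the second tree, with leaf set $\mathcal I$, store $\sum_{v\in\mathcal I}J_v[G_v\ b_v]$. This gives the costs of building and updating.

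For a query, let $\omega_{\mathcal I}=\sum_{v\in\mathcal I}\omega_v$. In $\Ot(d)$ operations we can compute the estimate
\[
\hat\omega_{\mathcal I}=\Big\|\sum_{v\in\mathcal I}J_v[G_v\ b_v]\,\Xi\Big\|_F^2+|\mathcal I|\,\omega_0 .
\]
Call the query \emph{accurate} if every $\hat\omega_{\mathcal I}$ is within a factor $e^{1/(10\ell)}$ of $\omega_{\mathcal I}$. If the query and the current rows are independent of the $J_v$, the chi-squared tail bound shows that it is accurate except with probability $O(N)e^{-\ell}$.

A \emph{walk} descends from the root, choosing each child with probability proportional to its estimate. Let $\pi_v$ be its probability of ending at $v$, which we compute along the way. For an accurate query,
\[
\hat\omega_{\rm root}\pi_v\ge e^{-(4\ell+1)/(10\ell)}\omega_v\ge\omega_v/2 .
\]
Run a Poisson number of walks with mean $2\ell\hat\omega_{\rm root}$. When a walk ends at $v$, compute $\omega_v$ exactly and accept with probability $\omega_v/(2\hat\omega_{\rm root}\pi_v)$. The acceptance counts are then independent Poisson variables with means $\ell\omega_v$, whatever the $J_v$ are.

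Keep each node that was accepted at least once with probability
\[
\min\left\{1,\ \frac{\min\{1,\omega_v\}}{1-e^{-\ell\omega_v}}\right\}.
\]
By concavity, $1-e^{-\ell\omega}\ge(1-e^{-\ell})\min\{1,\omega\}$. So the nodes are kept independently, with probabilities within $e^{-\ell}$ of the desired ones. A Poisson tail bound on the number of walks gives the cost.

Now consider the run with exact sampling. It is independent of the $J_v$, so all its queries are accurate except with probability $O(NT)e^{-\ell}$. For each fixed value of the $J_v$, couple the two runs one query at a time. While they agree they pose the same query, and on an accurate query they separate with probability at most $2Ne^{-\ell}$. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}(b)]
By Lemma~\ref{lem:sampler} and the proof of part (a), it suffices to count operations in a run with exact sampling whose states are all good. The tail bounds below fail with total probability $O(kNT)e^{-\ell}$, and we abort if the operation budget is exceeded.

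\emph{Steps.} Computing $\Delta w$ costs $O(d^2)$. The query for~\eqref{eq:pv} has $\sum_v\omega_v\le18\beta$ by Lemma~\ref{lem:step}. The dual update therefore costs $\Ot(\beta d)=\Ot(\sqrt Nd+d^2)$.

\emph{Refreshes.} Given the kept nodes, the number of draws is Poisson with mean
\[
\Lambda\alpha\sqrt N+\sum_v\Lambda\norm{\hat\xi_v}\sqrt{N_v}.
\]
The terms of the sum are independent, and each is at most $5\Lambda\alpha\sqrt N\le\sqrt N$. Since $\sum_vN_v\le ND$, the Cauchy--Schwarz inequality bounds the expectation of the sum by
\[
\Lambda\sum_v\norm{\xi_v}\sqrt{N_v}\le4\Lambda\alpha\sqrt{ND}\le\sqrt N .
\]
By Chernoff bounds, an iteration makes $O(\ell\sqrt N)$ draws except with probability $O(e^{-\ell})$. By Lemma~\ref{lem:tree}, the draws and refreshes cost $\Ot(\sqrt Nd)$.

\emph{Preconditioner.} By Lemma~\ref{lem:pre}, the sampling in Algorithm~\ref{alg:pre} costs $\Ot(d^2)$ and returns $\Ot(d)$ rows. Let $r'=\min\{r,d\}$. Two $r'\times r'$ matrices can be multiplied in $O(r'^{2.38})$ operations~\citep{cw}. Splitting into such blocks, we can apply $X$ to $r'$ vectors in $\Ot(d^2r'^{0.38})$ operations.

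The same bound covers selecting a maximal independent set among $O(r')$ vectors~\citep{imh} and orthonormalizing it by block Cholesky factorization. We can thus compute an orthonormal basis $V$ for the sum of the ranges of $\Pi$ and $(X-I)\Pi$, which contains the range of $Y-I$. We factor $(V^TYV)^{-1}=MM^T$ and set $Z_+=Z(I+V(M-I)V^T)$, again within the same bound.

A given $j$ occurs on at most $T/2^j$ iterations. Since $5^{0.38}<2$, the total cost is
\[
\Ot\Big(Td^2\sum_j\frac{5^{0.38j}}{2^j}\Big)=\Ot(Td^2).
\]
With ordinary multiplication, the sum becomes $\sum_j\min\{5^j,d\}/2^j=O(d^{0.57})$.

Initialization costs $\Ot(Nd+d^{2.38})$, and recovering the final $z$ costs $\Ot(Nd)$. Since $d\le kN$ and $T=\Ot(\sqrt N)$, the total is $\Ot(Nd+\sqrt Nd^2)$.
\end{proof}

\section*{Appendix C: Proof of Proposition 2}

We complete the construction of Section~\ref{sec:crf}, with $N$ now counting the copied cliques as well. Let
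\[
\rho=R+2+C\log K,\qquad M=N(2dRW+\rho).
\]

\emph{Blocks.} The block of clique $i$ is $s_i=(a_i,\pi_i)$, with the constraints~\eqref{eq:block} and $a_i(y)\ge-5M$. The root block also contains $m_{\rm root}\in[-5M,5M]$. For each feature $l$, we add a block $(w_l,\upsilon_l,\upsilon_l')$ with two new local variables and the constraints
\[
w_l^2\le\upsilon_l\le W^2,\qquad|w_l|\le\upsilon_l'\le W .
\]
The objective is $m_{\rm root}/n+\sum_l(\lambda\upsilon_l/2+\lambda'\upsilon_l')$. In the max-margin version, we omit $\pi_i$ and replace~\eqref{eq:block} by $a_i(y)\le-\Delta_i(y)$.

\emph{Equivalence.} At a feasible point, induction from the leaves shows that each $m_i$ is at least the exact log-domain sum-product message, or the max-sum message in the max-margin version. The objective is therefore at least $f(w)$.

Conversely, if $\norm{w}_\infty\le W$, the exact messages are at most $M$ in absolute value, so they give $a_i(y)\ge-5M$. Together with $\pi_i=\exp(a_i)$, $\upsilon_l=w_l^2$ and $\upsilon_l'=|w_l|$, they form a feasible point with objective $f(w)$. An $\epsilon$-optimal point of the program thus gives the required $w$.

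\emph{Assumption (A1).} All the sets are compact and convex. The function $-\log(\log\pi-a)-\log\pi$ is a $2$-self-concordant barrier for $e^a\le\pi$. The usual logarithmic barrier for a linear or convex quadratic constraint has parameter one, and parameters add under sums~\citep[Sections 4.2--4.3]{nesterov}. Each block therefore has dimension and barrier parameter $O(K^C)$.

\emph{Assumption (A2).} If all blocks vanish, then $w$, $\pi$, $\upsilon$ and $\upsilon'$ vanish, and then the $m_i$ vanish by induction from the leaves. So $[A\ B]$ has full column rank.

We start from $w=0$, $\upsilon_l=W^2/2$, $\upsilon_l'=W/2$ and $\pi_i(y)=K^{-C}/2$. We set every entry of $m_i$ to $\rho$ times the number of cliques in the subtree of $i$, which gives $a_i(y)=-\rho$. Every logarithm in the barriers then has argument at least $K^{-C}/2$. The point is thus strictly feasible, and we may take $U$ polynomial in $K^C$, $N$, $R$, $W$ and $1+\lambda+\lambda'$.

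\emph{Assumption (A3).} A tree with at least two vertices and maximum degree three has an edge whose removal leaves at most $5/6$ of the vertices on each side. Cutting such edges recursively arranges the clique blocks in a binary tree of depth $O(\log N)$.

Each table $m_i$ other than the root's is used only by the two ends of one junction-tree edge, and every other local variable belongs to a single block. So $E_v\cup\partial v$ contains only tables on edges cut at $v$ or its ancestors, plus the private variables if $v$ is a leaf. This gives $k=O(K^C\log N)$. The feature blocks share no local variables, so we attach them as a separate balanced subtree.

There are $O(N+d)=O(N)$ blocks, and Proposition~\ref{prop:main}(b) gives the stated number of operations. Finally, the loss is non-negative, so any minimizer $w^*$ of $f$ satisfies $\frac\lambda2\norm{w^*}^2+\lambda'\norm{w^*}_1\le f(0)$. This proves the claim about $W$. \qed

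\end{document}
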